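# What does gradient alignment require of the predictor?

Claude

*Autonomous unpublished manuscript*

## Abstract

Inter-environment Gradient Alignment (IGA) seeks an invariant predictor by penalizing the variance of the loss gradient across environments. This penalty depends on the parameters, whereas out-of-distribution performance depends only on the predictor. We ask what remains of the penalty after it is minimized over all ReLU networks that compute a given predictor. On finite data we compute this quantity exactly at every depth of at least three. With two environments, under a mild sign condition, it is the gap between the two IRMv1 gradients times a smallest subset sum of residuals. On an atomless population, the IGA objective has the same infimum as empirical risk minimization, for every penalty weight and every look-ahead step. This holds from depth three on and fails at depth two. We then study alignment in a form that involves no parameters. Under correlation shift, the gradients agree only at the *reciprocal* of the invariant predictor. Multiplying each loss by its label moves this point to the invariant predictor itself, which a convex program then identifies from two environments.

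## 1 Introduction

In the Out-of-Distribution (OOD) generalization problem, a learner sees data from a few environments and is judged on the worst environment of a larger family. If $\mathcal L_\epsilon(f)=\mathbb E[\ell(f(X),Y)\mid\epsilon]$ is the risk in environment $\epsilon$, the goal is to solve

$$\min_f\ \sup_\epsilon\ \mathcal L_\epsilon(f). \tag{1}$$

Koyama and Yamaguchi [10] gave a condition, controllability, under which an invariant predictor solves (1). To find that predictor they proposed IGA, which minimizes

$$J(\theta)=\bar{\mathcal L}\big(\theta-\alpha\nabla\bar{\mathcal L}(\theta)\big)+\lambda V(\theta),\qquad V(\theta)=\operatorname{trace}\operatorname{Var}_\epsilon\big(\nabla\mathcal L_\epsilon(\theta)\big). \tag{2}$$

Here $\bar{\mathcal L}$ is the average training risk. Matching gradients has since become a standard approach to the OOD problem [2, 15, 20].

The guarantees for this approach that we know concern linear models [17, 19] or a classifier on fixed features [2]. In a deep network, many parameters compute the same function and have different gradients [4, 9]. The objective (2) is free to choose the cheapest of them. Which predictors does it then rule out? And if this freedom is removed, do the gradients agree at the invariant predictor?

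A detail of [10] makes the second question pressing. In its linear example the invariant predictor is $X_1$, but the gradients agree at $2X_1$. The right answer appears only after a step of size $\alpha=1/2$.

This study answers both questions. In Section 2 we determine the penalty that IGA induces on predictors. In Section 3 we locate the point of alignment for nonlinear binary problems under correlation shift, and derive a method from it. Section 4 applies the results to Colored MNIST, and Section 5 discusses earlier work and limitations. All proofs are in the Appendix.

## 2 Theory

We first introduce the induced penalty in Section 2.1. We compute it on finite data in Section 2.2 and on the population in Section 2.3.

### 2.1 Preliminary remarks on the induced penalty

We consider $n$ training environments with inputs in $\mathbb R^d$. A network of depth $L$ has $L-1$ fully connected ReLU layers with biases, followed by a scalar linear output. As in the MNIST experiments of [10], the output has no bias. Widths are unrestricted unless stated otherwise. The **induced penalty** of a predictor $f$ is

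$$R_L(f)=\inf\{V(\theta):\ \theta\text{ has depth }L\text{ and }f_\theta=f\}.$$

For $\alpha=0$, minimizing (2) over parameters amounts to minimizing $\bar{\mathcal L}(f)+\lambda R_L(f)$ over predictors.

Fix $f$, and write $\ell'$ for the derivative of the loss in its first argument. The derivative of $\mathcal L_\epsilon$ in the direction of a function $g$ is

$$\rho_\epsilon(g)=\mathbb E[\ell'(f(X),Y)\,g(X)\mid\epsilon].$$

We collect the deviations from the average $\bar\rho$ in the vector

$$\nu(g)=n^{-1/2}\big(\rho_\epsilon(g)-\bar\rho(g)\big)_{\epsilon=1}^n ,$$

and write $\nu(A)=\nu(1_A)$. Whenever $f_\theta=f$, we have $V(\theta)=\sum_i\|\nu(\partial_{\theta_i}f_\theta)\|^2$.

We call $f$ **two-sided** if $\nu(h_*)=0$ for some bounded function $h_*\ge1$. This holds, for example, when all environments have the same mean residual $\rho_\epsilon(1)$. For two environments it holds whenever the signed measure $\omega=(\rho_1-\rho_2)/2$ takes both signs.

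### 2.2 The induced penalty on finite data

Our first result covers every training sample and every finite input space.

**Theorem 2.1 (Induced penalty (Informal)).** *Suppose that the input takes finitely many values. For every depth $L\ge3$ and every predictor $f$,*

$$R_L(f)=2\inf\sum_j\|\nu(\operatorname{supp}g_j)\|\,\|\nu(g_j)\|. \tag{3}$$

*The infimum runs over finite decompositions $f=\sum_jg_j$ in which each $g_j$ is nonnegative or nonpositive.*

Neither the depth nor the positions of the inputs appear in (3).

#### 2.2.1 Intuitive explanation

Scaling a ReLU unit down shrinks the gradients of its outgoing weights and inflates those of its incoming weights. If the signal backpropagated to a unit is zero, there is nothing to inflate, and the unit can be made free of charge. We show that this can be arranged for all units below the last hidden layer without changing the function.

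Each unit of the last hidden layer contributes one piece $g_j$ to the output. It pays $\|\nu(g_j)\|$ through its output weight and $\|\nu(\operatorname{supp}g_j)\|$ through its bias. Scaling trades one charge against the other and leaves only their product.

#### 2.2.2 The induced penalty vs the IRMv1 penalty

In [10], IGA is related to the general formulation of Invariant Risk Minimization (IRM) [1] rather than to its relaxation IRMv1. The relaxation uses one number per environment,

$$G_\epsilon(f)=\tfrac{d}{dw}\mathcal L_\epsilon(wf)\big|_{w=1}=\rho_\epsilon(f).$$

Theorem 2.1 shows that, for two-sided predictors, IGA requires no more than the equality of these numbers.

**Corollary 2.2.** *In the setting of Theorem 2.1 the following hold.*

*(a) If $f$ is two-sided and $G_1(f)=\dots=G_n(f)$, then $R_L(f)=0$.*

*(b) Let $n=2$, and suppose that the masses $\omega_x=\omega(\{x\})$ take both signs. Let $\Delta$ be the minimum of $|\sum_{x\in A}\omega_x|$ over nonempty sets $A\subseteq\{x:\omega_x\ne0\}$. Then*

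$$R_L(f)=\Delta\cdot|G_1(f)-G_2(f)|. \tag{4}$$

*(c) Fix $f$ and use the logistic loss. Let the two environments be independent i.i.d. samples of size $N$ from laws $P_1,P_2$ with atomless inputs. Then, for all $\tau>0$,*

$$\mathbb P(\Delta>\tau)\le(1+1/\tau)\,\beta^N,\qquad \beta=\tfrac12\big(1+d_{TV}(P_1\otimes P_2,\,P_2\otimes P_1)\big).$$

We have $\beta<1$ unless $P_1$ and $P_2$ are mutually singular. Thus one scalar constraint survives out of all the coordinates of the gradient, and its weight is exponentially small in $N$.

### 2.3 The induced penalty on the population

One might hope that infinite data restores the constraint. From depth three on, it does not.

**Theorem 2.3 (IGA reduces to ERM (Informal)).** *Suppose that the inputs are bounded and atomless, and let $L\ge3$. For every $\lambda\ge0$ and every $\alpha$, the infimum of (2) is the Bayes risk of the pooled training distribution. The statement is false for $L=2$.*

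For the square and logistic losses, the predictions along every minimizing sequence therefore converge to the pooled $\mathbb E[Y\mid X]$. This is the target of empirical risk minimization (ERM), with all of its spurious features.

The proof of Theorem 2.3 uses wide networks. The next result shows that width is not what makes the penalty vanish.

**Theorem 2.4 (Bounded width (Informal)).** *Under the same assumptions on the inputs, let a network of depth at least three compute a two-sided predictor $f$. Add one hidden layer of at most $2n$ units, and at most $4nd$ units to each old hidden layer. One such fixed architecture computes $f$ with arbitrarily small $V$.*

The number of added units depends neither on the size of the original network nor on how small $V$ must be.

## 3 Method

The collapse in Section 2 occurs because the network chooses the metric in which gradients are compared. In Section 3.1 we remove this choice and find where the gradients agree. In Section 3.2 we modify the alignment condition, and in Section 3.3 we give an estimator.

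### 3.1 Alignment without parameters

We call $f$ **fully aligned** if $\nu=0$. Its gradients then agree in every parametrization.

Let $Y\in\{\pm1\}$, and let $S$ be an unknown function of $X$, such as the color or the background. By **correlation shift** we mean that the law of $S$ and the law of $X$ given $(Y,S)$ are fixed, while $t_\epsilon=\mathbb E[Y\mid S,\epsilon]$ varies. Let $P_0$ be the environment in which $Y$ is a fair coin independent of $S$. Then

$$\frac{dP_\epsilon}{dP_0}=1+Y\,t_\epsilon. \tag{5}$$

We write $\mu_0$ for the input law of $P_0$, and put $m=\mathbb E_0[Y\mid X]$.

In the usual spurious-feature model, $m$ is the invariant predictor. Suppose that $X$ is an arbitrary injective function of $(Z,S)$, that $Z\perp S\mid Y$, and that the labels are balanced in every environment. Then $m=\mathbb E[Y\mid Z]$. Its risk is the same in all environments, and it is Bayes optimal in $P_0$. Hence it solves (1) whenever $P_0$ is a possible test environment. This is the controllability argument of [10].

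Let $F$ be the predicted mean of $Y$. Thus $F=f$ for the square loss $\frac12(f-y)^2$, and $F=\tanh(f/2)$ for the logistic loss.

**Theorem 3.1 (Reciprocal law).** *Assume correlation shift, and suppose that two training environments satisfy $t_1\ne t_2$ $\mu_0$-almost everywhere. For both losses:*

*(a) $f$ is fully aligned if and only if $F\,m=1$ $\mu_0$-almost everywhere.*

*(b) $f$ is fully aligned for the signed loss $y\,\ell(f,y)$ if and only if $F=m$ $\mu_0$-almost everywhere.*

By (a), ordinary alignment keeps the sign of the invariant predictor and inverts its magnitude. Under the logistic loss no predictor is fully aligned, because $|F|<1$. The relation can be written $Fm=Y^2$. The linear example of [10] satisfies it on average, since there $\mathbb E[2X_1\cdot X_1]=2=\mathbb E[Y^2]$.

### 3.2 Signed Gradient Alignment

Part (b) suggests aligning the gradients of the signed risk. The metric must be fixed in advance, because the construction behind Theorem 2.3 ignores the labels and defeats the signed Euclidean penalty too.

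Let $k$ be a Gaussian kernel with Hilbert space $\mathcal H$. We define

$$\Omega(F)=\Big\|\,\mathbb E_1\big[(YF(X)-1)\,k(X,\cdot)\big]-\mathbb E_2\big[(YF(X)-1)\,k(X,\cdot)\big]\Big\|_{\mathcal H}^2. \tag{6}$$

This is a convex quadratic function of $F$. The Gaussian kernel has a nowhere vanishing Fourier transform, so it embeds finite signed measures injectively. By Theorem 3.1, **the unique bounded minimizer of (6) is $m$**. No annotation of $S$ is needed, and neither its dimension nor the mixing function matters.

### 3.3 Signed alignment in practice

The minimizer of (6) has a closed form. Pool the two environments with equal weights, and let $\mu$ be the pooled input law. Put $D=1$ in the first environment and $D=-1$ in the second, and define

$$\phi_1=\mathbb E[D\mid X],\qquad \phi_2=\mathbb E[DY\mid X].$$

**Proposition 3.2.** *Under the assumptions of Theorem 3.1, $m=\phi_1/\phi_2$. Given estimates $\hat\phi_1,\hat\phi_2$, let $\hat m$ be their ratio clipped to $[-1,1]$, with $\hat m=0$ where $\hat\phi_2=0$. If $|t_1-t_2|\ge\gamma>0$, then in every environment of the form (5), seen or unseen,*

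$$\mathbb E_\epsilon|\hat m-m|\le\frac8\gamma\Big(\|\hat\phi_1-\phi_1\|_{L^1(\mu)}+\|\hat\phi_2-\phi_2\|_{L^1(\mu)}\Big).$$

The invariant predictor can thus be learned, uniformly over test environments, at the rate of two ordinary regressions on the training data.

## 4 Case study: Colored MNIST

We evaluate the results in closed form on the population model of Colored MNIST [1]. No networks are trained. We treat the images as atomless, and assume that an image determines its digit class $z=\pm1$. The label agrees with $z$ with probability $0.75$. The color $s=\pm1$ disagrees with the label with probability $0.1$ or $0.2$ in training, and $0.9$ at test time.

This is a correlation shift with $m=z/2$, $t_1=0.8s$ and $t_2=0.6s$. For the square loss we obtain:

| Objective | Optimal or limiting predictor | Test accuracy | Test risk |
|---|---|---|---|
| IGA, depth $\ge3$, any $\lambda,\alpha$ | $\frac89s$ if $z=s$, and $\frac4{13}s$ otherwise | 10% | 0.985 |
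| Full alignment | $2z$ | 75% | 1.5 |
| Signed alignment (6) | $z/2$ | 75% | 0.375 |

The first row is the ERM solution computed in [8]. Full alignment classifies as well as the invariant predictor, but has three times the risk of predicting zero.

In Corollary 2.2(c) we have $\beta=0.55$. With the $N=25000$ samples per environment used in [10], any fixed predictor has $\Delta\le10^{-6000}$ with probability at least $1-10^{-490}$.

## 5 Related Works & Discussion

**Gradient alignment.** In linear models under suitable interventions, equal gradients identify the causal coefficient [17] and lead to robustness guarantees [19]. The transfer bounds of [2] assume strong convexity in a classifier head, and [23] studies IGA through low-order expansions. It was observed in [7] that the invariant predictor can have unequal gradients in noisy environments. Theorem 3.1 determines the aligned predictor without linearity. We know of no earlier computation of the penalty that IGA induces on predictors.

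**Failures of invariance penalties.** Kamath et al. [8] separate IRMv1 from IRM. Rosenfeld et al. [16] construct a nonlinear predictor that is nearly optimal for IRMv1 and fails far from the training data. Lin et al. [12] trace a collapse to ERM to overfitting. Theorem 2.3 holds with infinite data and arbitrary overlap between environments, and it applies to every minimizing sequence.

**Reparametrization.** Minimizing a regularizer over all networks that compute a function is the viewpoint of Savarese et al. [18]. Dinh et al. [4] use unit rescaling to make minima sharp. Lemma B.1 is the usual arithmetic-geometric mean argument of this literature. Wen et al. [24] combine that argument with units active at single data points to minimize the Hessian trace. Their quantity is a sum of squares over examples, so the cancellation behind (4) has no counterpart there. Exponentially small subset sums of random numbers are classical [13].

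**Identification from few environments.** Two environments suffice in certain linear Gaussian models [22]. The law $P_0$ is the nuisance-randomized distribution of Puli et al. [14], who estimate $m$ using observed nuisances. Section 3 allows nonlinear mixing and an unobserved nuisance, at the price of fixing the nuisance marginal. The ratio in Proposition 3.2 has the form of Wald's estimator [21]. The "reciprocal twin" of IRM in [6] is a different notion, which conserves label-conditioned feature means.

**Limitations.** Section 2 concerns infima and does not say what gradient descent finds. If $a$ is the vector of output weights, Cauchy–Schwarz gives $V(\theta)\ge\|\nu(f)\|^2/\|a\|^2$. A vanishing penalty therefore needs diverging weights unless the IRMv1 gradients agree, and norm constraints or early stopping may prevent the collapse. An output bias would add the term $\|\nu(1)\|^2$, which no reparametrization removes. We treat ReLU networks, whereas [10] experiments with ELU and batch normalization. Section 3 needs binary labels and the model (5), so it does not cover the Extended Colored MNIST of [10].

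## A Appendix

Appendix B contains the formal versions and proofs of the results of Section 2. We give the setup and two lemmas in B.1, treat finite data in B.2 and B.3, and treat the population in B.4 and B.5. Appendix C proves the results of Section 3.

## B Formal versions of the results of Section 2

### B.1 Setup

The inputs lie in a compact set $K\subset\mathbb R^d$, and the labels lie in a compact set. The loss is nonnegative, and $\ell$ and $\ell'$ are jointly continuous. Predictors are bounded and measurable. We write $\mu$ for the pooled input law and $\sigma(u)=\max(u,0)$. Each input law is at most $n\mu$, so for fixed $f$ there is a constant $C$ with

$$|\bar\rho(g)|+\|\nu(g)\|\le C\,\mu(|g|)\quad\text{for all bounded } g. \tag{7}$$

A network is **regular** if every preactivation is nonzero $\mu$-almost everywhere. By dominated convergence, the risks are then differentiable at $\theta$ and their gradients are given by backpropagation. All infima are over regular networks, and $f_\theta=f$ means equality $\mu$-almost everywhere.

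For a hidden unit $k$, let $h_k$ be its activation. Its **signal** $\delta_k(x)$ is the derivative of $f_\theta(x)$ with respect to its bias. The derivative with respect to the weight from $k'$ to $k$ is $\delta_kh_{k'}$. Weights equal to zero also count in $V$. A unit is **silent** if $\delta_k=0$ almost everywhere.

We call the units of the last hidden layer **top** units. For a top unit $j$ with output weight $a_j$, we put $g_j=a_jh_j$ and $A_j=\{h_j>0\}$.

To **rescale** a unit by $s>0$ is to multiply its bias and incoming weights by $s$ and divide its outgoing weights by $s$. This replaces $(h_k,\delta_k)$ by $(sh_k,\delta_k/s)$. It preserves the function, regularity, and all other activations and signals.

A pair of units $\sigma(v),\sigma(-v)$ can be **copied** to the next layer by using the preactivations $\pm(\sigma(v)-\sigma(-v))=\pm v$. By the chain rule, a unit whose nonzero outgoing weights all lead to silent units is silent.

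**Lemma B.1.** *Every regular network satisfies $V(\theta)\ge2\sum_j\|\nu(A_j)\|\,\|\nu(g_j)\|$.*

*Proof.* The output weight and the bias of top unit $j$ contribute $\|\nu(h_j)\|^2+a_j^2\|\nu(A_j)\|^2$ to $V$. Apply the arithmetic-geometric mean inequality. ∎

**Lemma B.2.** *Let $\theta$ be regular of depth $L\ge3$, and let $V_*$ be the infimum of $V$ over its rescalings.*

*(a) If all hidden units below the top layer are silent, then $V_*=2\sum_j\|\nu(A_j)\|\,\|\nu(g_j)\|$.*

*(b) Suppose that they are silent except for at most $B$ units, called main units, whose activations and signals are bounded by $B$. Then for every $M\ge1$,*

$$V_*\le C M^{-2}+CM^{L-2}\sum_j\mu(A_j)\,\|\nu(g_j)\|,$$

*where $C$ depends only on $B$, $K$ and the constant in (7).*

*Proof.* Rescale the main units of layer $l$ by $M^l$, the other lower units by $\eta$, and top unit $j$ by $s_j$. Parameters entering a silent unit have zero derivative. The derivatives of all other weights leaving a unit of scale $\eta$ tend to zero with $\eta$. The remaining parameters entering main units are bounded in number and have derivatives $O(1/M)$.

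As $\eta\to0$, top unit $j$ contributes $s_j^2\|\nu(h_j)\|^2+s_j^{-2}a_j^2Q_j^2$, where

$$Q_j^2=\|\nu(A_j)\|^2+M^{2L-4}\sum_{k\text{ main in layer }L-2}\|\nu(1_{A_j}h_k)\|^2 .$$

The infimum over $s_j$ is $2Q_j\|\nu(g_j)\|$. In case (a), $Q_j=\|\nu(A_j)\|$, and Lemma B.1 gives equality. In case (b), $Q_j\le CM^{L-2}\mu(A_j)$ by (7). ∎

### B.2 The proof of the formal version of Theorem 2.1

**Theorem B.3.** *If $\mu$ has finite support $\mathcal X$ and $L\ge3$, then (3) holds for every $f:\mathcal X\to\mathbb R$.*

*Proof.* The lower bound is Lemma B.1. For the upper bound, fix a decomposition $f=\sum_jg_j$.

Choose a linear function $r$ that is injective on $\mathcal X=\{x_1,\dots,x_N\}$. Order the points and choose thresholds so that

$$b_0<r(x_1)<b_1<\dots<r(x_N)<b_N.$$

The first layer consists of the *hinges* $p_i=\sigma(r-b_i)$ and $q_i=\sigma(b_i-r)$. Copy them up to layer $L-2$, and denote the units of that layer by $h_k$.

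The matrix of values of $p_0,\dots,p_{N-1}$ on $\mathcal X$ is triangular with nonzero diagonal, so the hinges span $\mathbb R^{\mathcal X}$. For each $j$, create a top unit whose preactivation $\sum_kW_{jk}h_k$ equals $|g_j|$ on $\operatorname{supp}g_j$ and $-1$ elsewhere. Let its output weight $a_j=\pm1$ be the sign of $g_j$. This network computes $f$. If hinge $k$ is active at $x_i$, its signal there is

$$c_{ik}=\sum_{j:\,g_j(x_i)\ne0}a_jW_{jk}.$$

We now cancel these signals. Fix $\tau>0$. For each $i$, add two top units with output weights $+1$ and $-1$ and with preactivations

$$v_i^+=\tau-\Lambda(p_i+q_{i-1})-\sum_{k:\,h_k(x_i)>0}c_{ik}\big(h_k-h_k(x_i)\big),\qquad v_i^-=\tau-\Lambda(p_i+q_{i-1}).$$

The function $p_i+q_{i-1}$ vanishes at $x_i$ and is positive at every other point of $\mathcal X$. For large $\Lambda$, both new units are therefore active only at $x_i$, where both equal $\tau$. The network is regular and still computes $f$.

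A hinge active at $x_i$ is neither $p_i$ nor $q_{i-1}$, so its signal at $x_i$ is now $c_{ik}-c_{ik}=0$. An inactive hinge has zero signal. All lower units are thus silent, and Lemma B.2(a) gives

$$R_L(f)\le2\sum_j\|\nu(\operatorname{supp}g_j)\|\,\|\nu(g_j)\|+4\tau\sum_i\|\nu(\{x_i\})\|^2.$$

Let $\tau\to0$. ∎

### B.3 The proof of Corollary 2.2

*(a)* Equality of the $G_\epsilon(f)$ means that $\nu(f)=0$. For large $C$, the decomposition $f=(f+Ch_*)-Ch_*$ is admissible in (3), and $\nu$ vanishes on both pieces.

*(b)* For $n=2$ we have $\|\nu(g)\|=|\omega(g)|$. If $\omega(g_j)\ne0$, then $\operatorname{supp}g_j$ meets $\{\omega_x\neq0\}$, so $|\omega(\operatorname{supp}g_j)|\ge\Delta$. The triangle inequality gives $R_L(f)\ge2\Delta|\omega(f)|$.

Conversely, let $A$ attain $\Delta$. Choose $h\ge0$ with support $A$ and $\omega(h)\ne0$, and put $g_0=\omega(f)h/\omega(h)$. Since $\omega$ takes both signs, $f$ is two-sided. For large $C$, the decomposition

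$$f=g_0+(f-g_0+Ch_*)-Ch_*$$

is admissible, and $\omega$ vanishes on the last two pieces. Its cost is $2\Delta|\omega(f)|$. Finally, $2\omega(f)=G_1(f)-G_2(f)$.

*(c)* Almost surely the $2N$ inputs are distinct, and each has nonzero mass $\omega_x=\pm\ell'/(2N)$. Pair the $i$th examples of the two environments, and let $w_i$ be the total mass of the pair. Then $|w_i|\le1/N$, and swapping the two examples changes the sign of $w_i$.

Index the $2^N$ swapped versions of a dataset by $s\in\{\pm1\}^N$, and put $\Sigma(s)=\sum_is_iw_i\in[-1,1]$. For $s'\ne s$, the number $(\Sigma(s)-\Sigma(s'))/2$ is a nonempty subset sum of version $s$. The versions with $\Delta>\tau$ therefore have totals more than $2\tau$ apart, so there are at most $1+1/\tau$ of them.

Let $\Pi=\frac12(P_1\otimes P_2+P_2\otimes P_1)$, and let $\pi$ be the density of $P_1\otimes P_2$ with respect to $\Pi$. A swap preserves $\Pi$ and sends $\pi$ to $2-\pi$. Hence $\pi^*=1+|\pi-1|$ is swap invariant, dominates $\pi$, and has integral $2\beta$. Averaging over all swaps gives

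$$\mathbb P(\Delta>\tau)\le\int1_{\{\Delta>\tau\}}\,(\pi^*)^{\otimes N}\,d\Pi^{\otimes N}\le\frac{1+1/\tau}{2^N}\,(2\beta)^N .\qquad∎$$

### B.4 The proof of the formal version of Theorem 2.3

Call $w\in\mathbb R^d$ *generic* if $w\cdot X$ is atomless under $\mu$. If $\mu$ is atomless, then Lebesgue-almost every $w$ is generic. Indeed, independent copies satisfy $X\ne X'$ almost surely, so Fubini's theorem gives $\mathbb P(w\cdot X=w\cdot X')=0$ for almost every $w$.

**Theorem B.4.** *Let $\mu$ be atomless, $L\ge3$, $\lambda\ge0$ and $\alpha\in\mathbb R$. Then the infimum of $J$ over networks of depth $L$ equals $\inf_f\bar{\mathcal L}(f)$.*

*Proof.* The inequality $\ge$ is clear. We prove the reverse in four steps.

**Step 1: Reduction.** The ridge functions of a continuous nonpolynomial activation span a dense subspace of $C(K)$ [11]. Finite sums of terms $c\,(1+\sigma(r))$, with $r$ affine and of generic direction, are therefore dense. Bounded measurable functions are bounded limits in measure of continuous ones, so the risks of such sums approach $\inf_f\bar{\mathcal L}(f)$.

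Fix such a sum $f$. It suffices to find networks computing $f$ for which $V\to0$ and the look-ahead predictor $f_{\theta-\alpha\nabla\bar{\mathcal L}(\theta)}$ tends to $f$ uniformly on $K$.

**Step 2: The network.** We build one block for each term $c\,(1+\sigma(r))$, with zero weights between blocks. Fix $\kappa\in(0,1)$. Let $b_0<\dots<b_I$ be a shortest list of consecutive multiples of $\kappa$ with $b_0<r<b_I$ on $K$. Put $y_i=1+\sigma(b_i)$, and let $\chi_i$ be the affine function that agrees with $1+\sigma$ on $[b_{i-1},b_i]$.

Each of the layers $1,\dots,L-2$ contains the hinges $p_i=\sigma(r-b_i)$ and $q_i=\sigma(b_i-r)$, obtained by copying after the first layer. Each also contains one main unit equal to $r+C>0$, passed upward with weight one.

Define the following affine combinations of the units of layer $L-2$, in which $r$ is always read from the main unit:

$$U_0=y_0-\frac{y_0}{\kappa}p_0,\qquad U_i=\chi_i(r)-U_{i-1}-\frac{2y_i}{\kappa}p_i\quad(i\ge1).$$

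By induction, $U_i=y_i(1-|r-b_i|/\kappa)$ wherever $r\ge b_{\max(i-1,0)}$. Indeed, for $i\geq 1$ the function $\chi_i-U_{i-1}$ is affine on this range, with value $0$ at $b_{i-1}$ and value $y_i$ at $b_i$.

Top unit $i$ has output weight $c$ and preactivation $u_i=U_i-\Lambda q_{i-1}$, where $q_{-1}=0$. For $i\ge1$, $U_i$ is a Lipschitz function of $r$ that vanishes at $b_{i-1}$. We can thus choose $\Lambda$ so that $u_i\le-(b_{i-1}-r)/\kappa$ whenever $r\le b_{i-1}$. Unit $i$ is then active exactly on $A_i=\{|r-b_i|<\kappa\}$, and

$$u_i\le-1\quad\text{whenever }|r-b_i|\ge2\kappa. \tag{8}$$

The top activations are hat functions whose sum is $1+\sigma(r)$, so the network computes $f$. It is regular because $r(X)$ is atomless.

**Step 3: The signals.** Where $b_{i-1}<r<b_i$, only the top units $i-1$ and $i$ of the block are active. As combinations of units,

$$u_{i-1}+u_i=\chi_i(r)-\frac{2y_i}{\kappa}p_i-\Lambda(q_{i-1}+q_{i-2}).$$

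The hinges on the right are inactive there. Hence all hinges are silent, and the main units have signals of size at most $|c|$.

The weight $W_i$ from the main unit to top unit $i$ satisfies $W_0=0$ and $W_i=\chi_i'-W_{i-1}$. The slopes $\chi'_i$ form a run of zeros followed by a run of ones, so $W_i\in\{0,1\}$.

**Step 4: The penalty and the look-ahead step.** Rescale the main units of layer $l$ by $M^l$ and the hinges by $\eta$. Inputs, bias sources, top units and the output keep scale one.

Consider a parameter whose source has scale $s'$ and whose target has scale $s$. Rescaling multiplies its derivative by $s'/s$. It multiplies the gradient step on that parameter, expressed in the original scale, by $(s'/s)^2$. Together with (7), this gives the following bounds. The constants do not depend on $\kappa$, $M$ or $\eta$, and $o(1)$ refers to $\eta\to0$ with $\kappa$ and $M$ fixed.

| Parameter | $L^1(\mu)$ norm of the derivative | Step in the original scale |
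|---|---|---|
| Entering a hinge | $0$ | $0$ |
| From a hinge to a main or top unit | $o(1)$ | $o(1)$ |
| Others entering a main unit | $O(M^{-1})$ | $O(M^{-2})$ |
| Others entering or leaving top unit $i$ | $O(M^{L-2}\mu(A_i))$ | $O(M^{2L-4}\mu(A_i))$ |

Let $\xi$ be the largest $\mu(A_i)$ over all blocks. Then $\xi\to0$ as $\kappa\to0$. In each block $\sum_i\mu(A_i)\le2$, so $\sum_i\mu(A_i)^2\le2\xi$. With $\zeta=M^{-2}+M^{2L-4}\xi$, we obtain

$$V=O(\zeta)+o(1).$$

After the step, the hinge activations are unchanged. Their incoming parameters have not moved, and they read only the input or other hinges. The main activations change by $O(M^{-2})+o(1)$. Since $W_i\in\{0,1\}$, every top preactivation changes by $O(\zeta)+o(1)$, uniformly on $K$. Every output weight changes by $O(\zeta)$.

When these changes are below one, (8) shows that at most four top units per block are active at any $x$, before or after the step. The output therefore changes by $O(\zeta)+o(1)$. Let $\eta\to0$, then $\kappa\to0$, then $M\to\infty$. ∎

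Along a minimizing sequence, the excess pooled risk of the look-ahead predictor tends to zero. For the square loss, and for the logistic loss by Pinsker's inequality, its predicted mean thus converges in $L^2(\mu)$ to the pooled $\mathbb E[Y\mid X]$.

**Proposition B.5.** *Theorem B.4 fails for $L=2$, $\alpha=0$ and every $\lambda>0$.*

*Proof.* Let $X$ be uniform on $[-1,1]$. Let $Y=X^2+1$ in the first environment and $Y=X^2-1$ in the second, and use the square loss. Then $\omega=-\mu$ for every predictor.

A unit $g=a\,\sigma(wx+b)$ with its kink in $[-\frac12,\frac12]$ is active with probability at least $1/4$ and has $\mu(|g|)\ge|aw|/16$. By Lemma B.1, the sum of $|aw|$ over these units is at most $32V$. On $[-\frac12,\frac12]$, the network is therefore within $32V$ of an affine function. Hence $V$ and the excess risk $\frac12\mu\big((f_\theta-x^2)^2\big)$ cannot both tend to zero. ∎

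### B.5 The proof of the formal version of Theorem 2.4

We use two classical facts.

- *Besicovitch* [5]. For a finite Borel measure on $\mathbb R^d$ and any norm, the averages of an integrable function over shrinking balls centered at $x$ converge to its value at $x$, for almost every $x$.
- *Steinitz* [3]. If $0$ is interior to the convex hull of a subset of $\mathbb R^k$, then it is interior to the convex hull of at most $2k$ of its points.

**Theorem B.6.** *Let $\mu$ be atomless, and let a regular network of depth $L-1\ge3$ compute a two-sided $f$. There is a fixed architecture of depth $L$ on which $\inf\{V(\theta):f_\theta=f\}=0$. It has at most $4nd$ additional units in each old hidden layer and at most $2n$ top units.*

*Proof.* Let $T=\{\nu(g):g\text{ bounded}\}$, a subspace of dimension at most $n-1$. The density $\psi=d\nu/d\mu$ is bounded and lies in $T$ almost everywhere. Choose a basis $w_1,\dots,w_d$ of generic vectors, and use the norm $|x|_*=\sum_k|w_k\cdot x|$. Call a point $x$ of the support of $\mu$ *good* if $\psi(x)\in T$ and the ball averages of $\psi$ converge to $\psi(x)$. Almost every point is good.

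We claim that $0$ is interior, relative to $T$, to the convex hull of $\{\psi(x):x\text{ good}\}$. Otherwise some nonzero $e\in T$ satisfies $e\cdot\psi\ge0$ almost everywhere. Then

$$0=e\cdot\nu(h_*)\ge\mu(e\cdot\psi),$$

so $e\cdot\psi=0$ almost everywhere. This gives $e\perp T$, a contradiction. By Steinitz's theorem, $I\le2(n-1)$ good points $x_1,\dots,x_I$ already have the claimed property. If $T=\{0\}$, take $I=0$.

Put

$$v_i=1-\frac{|x-x_i|_*}{\kappa},\qquad H_i=\frac{\sigma(v_i)}{\mu(\sigma(v_i))}.$$

We omit the countably many $\kappa$ for which some $\mu(v_i=0)>0$. The function $\sigma(v_i)$ is a mixture of indicators of balls centered at $x_i$ with radii at most $\kappa$. Hence $\nu(H_i)\to\psi(x_i)$ as $\kappa\to0$. For small $\kappa$, the convex hull of the $\nu(H_i)$ thus contains a fixed ball around $0$ in $T$.

Fix $C>\sup_K|f|$. It follows that there are $c_i,c_i'\ge0$, bounded as $\kappa\to0$, such that the positive functions

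$$u_+=f+C+\sum_ic_iH_i,\qquad u_-=C+\sum_ic_i'H_i$$

satisfy $\nu(u_+)=\nu(u_-)=0$. Moreover,

$$f=u_+-u_-+\sum_i(c_i'-c_i)H_i. \tag{9}$$

We implement (9), keeping the old hidden units as main units. To the first layer we add the $2dI$ units $\sigma(\pm w_k\cdot(x-x_i))$. In the second layer we form $\sigma(\pm v_i)$ from them, and we copy these pairs up to layer $L-2$. The top layer has the two always active units $u_\pm$, and $I$ units with preactivations $\sigma(v_i)-\sigma(-v_i)$. The output weights are read from (9). This network is regular and has the stated size.

Where $v_i>0$, the three contributions of $\sigma(v_i)$ to the output cancel. The unit $\sigma(-v_i)$ is active only where the one top unit it feeds is inactive. All added lower units are therefore silent. The old units keep their activations and signals, which do not depend on $\kappa$. Lemma B.2(b) now gives

$$V_*\le C'M^{-2}+C'M^{L-2}\sum_i|c_i'-c_i|\,\|\nu(H_i)\|\,\mu(v_i>0).$$

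Since $\mu$ is atomless, the sum tends to zero with $\kappa$. Then let $M\to\infty$. ∎

Two-sidedness cannot be dropped. In the example of Proposition B.5, suppose that $|f|\ge1$ and that there are $k$ top units. Some $|g_j|$ is then at least $1/k$ on a set of probability at least $1/k$. Lemma B.1 gives $V\ge2k^{-3}$ at every depth.

## C Analysis of signed alignment

### C.1 The proof of Theorem 3.1

For both losses, $\ell'(f,y)$ is a fixed positive multiple of $F-y$. Using (5), $Y^2=1$ and $\mathbb E_0[Y\mid X]=m$, we obtain for every bounded $g$

$$\mathbb E_\epsilon[(F-Y)\,g]=\int\big[(F-m)+t_\epsilon\,(Fm-1)\big]\,g\,d\mu_0,$$

$$\mathbb E_\epsilon[Y(F-Y)\,g]=\int\big[(Fm-1)+t_\epsilon\,(F-m)\big]\,g\,d\mu_0 .$$

If the coefficient of $t_\epsilon$ vanishes almost everywhere, the corresponding expression does not depend on $\epsilon$. Conversely, suppose that the expression is the same in environments 1 and 2 for all $g$. Then $t_1-t_2$ times that coefficient vanishes almost everywhere. Since $t_1\ne t_2$ almost everywhere, the coefficient vanishes. The first identity gives (a), and the second gives (b). ∎

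### C.2 The proof of Proposition 3.2

By (5), $\mathbb E_\epsilon[g]=\int(1+mt_\epsilon)g\,d\mu_0$ and $\mathbb E_\epsilon[Yg]=\int(m+t_\epsilon)g\,d\mu_0$. Taking half the difference between the two environments gives

$$\phi_1\,d\mu=\tfrac12(t_1-t_2)\,m\,d\mu_0,\qquad \phi_2\,d\mu=\tfrac12(t_1-t_2)\,d\mu_0 .$$

Thus $\mu$ and $\mu_0$ have the same null sets, $\phi_2\ne0$ almost everywhere, and $\phi_1=m\phi_2$.

Put $e=|\hat\phi_1-\phi_1|+|\hat\phi_2-\phi_2|$. At each point, $\hat m$ minimizes $|\hat\phi_2c-\hat\phi_1|$ over $c\in[-1,1]$. Hence

$$|\phi_2|\,|\hat m-m|=|\phi_2\hat m-\phi_1|\le|\hat\phi_2\hat m-\hat\phi_1|+e\le|\hat\phi_2m-\hat\phi_1|+e\le2e .$$

Integrating against $\mu$ gives $\gamma\int|\hat m-m|\,d\mu_0\le4\int e\,d\mu$. Every environment of the form (5) has input density $1+mt_\epsilon\le2$ with respect to $\mu_0$, and the claim follows. ∎
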